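# The model-oriented distance between causal MPDAGs has linear diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-oriented distance of Taeb, Guo and Henckel counts the covering relations needed to pass from one graphical model to another. On $n$ vertices, its diameter is of order $n^2$ for undirected graphs, DAGs, ADMGs and CPDAGs. We ask how large it can be for maximally oriented partially directed acyclic graphs (MPDAGs), whose poset is not graded. We prove that the diameter is $\Theta(n)$. In particular, any two causal DAGs are at most $12(n-1)$ steps apart once a path may visit graphs with uncertain orientations. The linear order is also typical: with high probability, the pseudo-rank distance proposed as a surrogate overestimates the distance to a random DAG by a factor of order $n$. Finally, the empty graph and the complete undirected graph, whose pseudo-rank distance is $n(n-1)$, are only $O(\log n)$ steps apart.

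## 1 Introduction

A distance between graphs can be interpreted only once its scale is known. Whether a confidence ball is informative, or a causal conclusion robust, depends on how much of the graph space lies within a given radius.

Taeb, Guo and Henckel (2025), henceforth TGH, order a class of graphs by inclusion of their models and measure distance in the Hasse diagram. For causal directed acyclic graphs (DAGs), this gives a structural Hamming distance (SHD). Every DAG is also an MPDAG, and in this larger class an undirected edge expresses uncertainty about a causal direction. A path between two DAGs may therefore give up some orientations and recover others later. We ask how much such detours save. The answer is a factor of order $n$, both for the diameter and for typical pairs.

### 1.1 Related work

TGH (§4.5) show that the MPDAG poset is not graded. In their Example 2, a single covering relation gives one vertex $n-1$ new children. They accordingly introduce a *pseudo-rank distance*, which permits only single-edge steps. It bounds the model-oriented distance from above by $O(n^2)$, and we know of no better general bound.

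Two later papers study graded settings. Ahn et al. (2026) restrict to the MPDAGs of one Markov equivalence class, where they prove that each covering relation changes one orientation and that the distance is a Hamming distance. Kang et al. (2026) sharpen the bounds for completed partially directed acyclic graphs (CPDAGs) and construct confidence balls. Neither setting contains the following phenomenon.

**Example 1.** Let $C$ be an undirected clique of any size. Form $G$ by adding vertices $s,u,v$, with $s-c$ for all $c\in C$, together with $s-u$, $u-v$ and $s\to v$. Form $H$ by further adding $u-c$ and $c\to v$ for all $c\in C$. Then $H$ covers $G$ (Proposition 4), for three reasons:

- An arrow $c\to v$ cannot be added unless $c$ and $u$ are adjacent.
- One edge between $u$ and $C$ forces all the others.
- If $u-c$ is present but $c\to v$ is not, some represented DAG contains $v\to u\to c$, which $H$ excludes.

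Thus a vertex can gain arbitrarily many *parents* in one step.

### 1.2 Main contributions and organization of the paper

Table 1 compares our results with the other graph classes.

1. We find covering relations that change up to order $n^2$ edges, or connect order $n$ isolated vertices.
2. We prove that the MPDAG distance has diameter $\Theta(n)$, with explicit constants for pairs of DAGs.
3. We prove that a random DAG is at distance $\Theta(n)$ from any given MPDAG, while the pseudo-rank distance is $\Theta(n^2)$.
4. We connect the least and greatest elements of the poset in $O(\log n)$ steps.

**Table 1.** Distances on $n$ vertices. The first four rows follow directly from TGH.

| Distance | Diameter | Empty to complete undirected graph |
|---|---|---|
| Undirected graphs, CPDAGs | $\binom n2$ | $\binom n2$ |
| DAGs | $2\binom n2$ | not applicable |
| Acyclic directed mixed graphs (ADMGs) | $3\binom n2$ | not applicable |
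| MPDAGs, pseudo-rank | $\Theta(n^2)$ | $2\binom n2$ |
| **MPDAGs, model-oriented** | $\Theta(n)$ | $O(\log n)$ |

Section 2 gives background, Section 3 the basic covering relations, and Section 4 the main theorems. Section 5 discusses consequences. Theorem 1 is proved where it is stated, and the remaining proofs are in the appendices.

## 2 Background

### 2.1 Notation

Graphs have vertex set $V$, with $|V|=n$. Directed edges are called *arrows*, and vertices joined by an undirected edge are *siblings*. Adjacency, cliques, components and chordality refer to the skeleton. We write $N(v)$ for the neighbors of $v$, $N[v]=N(v)\cup\{v\}$, and $G_A$ for the subgraph induced by $A$. A vertex is *simplicial* if its neighbors form a clique. For sets $A$ and $B$, the expressions $A\to B$ and $A-B$ refer to all pairs in $A\times B$.

### 2.2 The MPDAG poset

For a partially directed graph $G$, let $[G]$ be the set of DAGs that contain its arrows and have the same skeleton and v-structures. Then $G$ is an *MPDAG* if $[G]\ne\emptyset$ and each undirected edge takes both directions in $[G]$ (Meek, 1995). By TGH (§4.5), inclusion of causal models is the order

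$$G\preceq H\iff\text{every }D\in[G]\text{ is a subgraph of some }D'\in[H].$$

We call such a $D'$ an *extension* of $D$. We write $G\lessdot H$ if $H$ covers $G$. A *step* traverses a covering relation in either direction, and $d(G,H)$ is the least number of steps from $G$ to $H$. The least element $G_{\hat0}$ is the empty graph, and the greatest element $G_{\hat1}$ is the complete undirected graph.

The distance $d_{\rm pseudo}$ allows only those steps that add or delete one arrow, or direct or undirect one edge. TGH show that $\mathrm{SHD}\le d_{\rm pseudo}\le 2n(n-1)$.

We use three consequences of the definitions.

- **(P1)** If $G\preceq H$, undirected edges of $G$ remain undirected in $H$, and arrows of $G$ remain or become undirected. Hence any graph between $G$ and $H$ agrees with them wherever they agree.
- **(P2)** No v-structure of a DAG in $[G]$ uses an undirected edge of $G$. In particular, $a\to b-c$ implies that $a$ and $c$ are adjacent.
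- **(P3)** If an MPDAG $H$ arises from an MPDAG $G$ by undirecting one arrow, then $G\lessdot H$.

The edgewise condition in (P1) is not sufficient. For example, the graph with edges $a-b$ and $c-e$ is not below the path $a-b-c-e$, since $a\to b,\ c\leftarrow e$ has no extension.

### 2.3 Buckets and nested graphs

A vertex set is *linked* if its own undirected edges connect it, and *closed* if it contains the parents of its members. A *bucket* is a maximal linked set.

**Definition 1 (Nested graph).** A partially directed graph is *nested* if its skeleton is chordal, its arrows form a strict partial order, and $p\to v$ implies $N[v]\subseteq N[p]$. A vertex order is *admissible* if it respects the arrows and the earlier neighbors of every vertex form a clique.

The next result recasts the known bucket decomposition (Perković, 2020; Wienöbst et al., 2023) in the form we need.

**Proposition 1 (Structure of MPDAGs).**

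1. In an MPDAG, the vertices of a bucket have the same parents outside it, and each bucket induces a nested graph. The buckets can be ordered so that all arrows between them point forward.
2. Every nested graph is an MPDAG. Its DAGs are the orientations given by its admissible orders, and they have no v-structures.

Call $A$ a *block* if $V$ splits into $V_1,A,V_3$ so that all edges between parts are forward arrows and the vertices of $A$ have the same parents in $V_1$. The block is *initial* if $V_1=\emptyset$.

**Lemma 1 (Locality).** Let $A$ be a block of an MPDAG $G$. Replacing $G_A$ by any MPDAG $F$ on $A$ gives an MPDAG $G\langle F\rangle$. Moreover, $G\langle F\rangle\preceq G\langle F'\rangle$ if and only if $F\preceq F'$, and the same holds for $\lessdot$.

We may therefore take steps within a block and ignore the rest of the graph.

## 3 Covering relations that change many edges

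The first family generalizes Example 2 of TGH.

**Proposition 2 (Adding a common parent).** Let $Z$ be a bucket of an MPDAG $G$. Suppose $x\notin Z$ has no neighbor in $Z$, and no directed path leads from $Z$ to $x$. Then adding $x\to Z$ gives an MPDAG that covers $G$. Conversely, deleting all arrows from an outside parent to a bucket always gives an MPDAG.

For a clique $S$, a *piece of $S$* is a component of the subgraph induced by the vertices outside $S$ that are adjacent to all of $S$.

**Proposition 3 (Merging).** Let $S$ be a closed clique of a nested graph $G$. Let $C_1,C_2$ be distinct pieces of $S$ that are linked cliques. Suppose some $s\in S$ is a sibling of every vertex of $C_1\cup C_2$. Then adding $C_1-C_2$ gives a nested graph that covers $G$.

We call this step a *merge at $S$*, and its reverse a *split at $S$*. The third family contains Example 1.

**Proposition 4 (Transferring parents).** Let a nested graph $F$ satisfy the hypotheses of Proposition 3 with $C_1=\{u\}$, $C_2=C$ and $N(u)=S$. Take a nested graph on a disjoint linked set $Z$, and a vertex $z$ without parents in $Z$. Let $G$ be their union together with

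$$S\to Z,\qquad u-z,\qquad u\to Z\setminus\{z\}.$$

Let $H$ arise from $G$ by adding $u-C$ and $C\to Z$. Then $G$ and $H$ are nested, and $G\lessdot H$.

## 4 The scale of the model-oriented distance

### 4.1 Causal DAGs

**Theorem 1 (Distance between DAGs).** Every DAG $D$ satisfies $d(D,G_{\hat1})\le6(n-1)$. Hence $d(D,D')\le12(n-1)$ for all DAGs $D,D'$.

*Proof.* Process the vertices in topological order, keeping the processed vertices as an undirected clique $K$. Let $v$ be the next vertex, with parent set $P\subseteq K$. Both $K$ and $K\cup\{v\}$ are initial blocks.

Suppose $|P|\ge3$. Choose distinct $s,u\in P$ and put $C=P\setminus\{s,u\}$. Take the following steps, omitting the first and last if $K=P$.

1. Split $\{s,u\}$ from $K\setminus P$ at $C$, within the block $K$.
2. Undirect $u\to v$.
3. Delete $u-C$ and $C\to v$, by Proposition 4 with $S=\{s\}$ and $Z=\{v\}$.
4. Undirect $s\to v$.
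5. Merge $\{u,v\}$ with $C$ at $\{s\}$.
6. Merge $\{s,u,v\}$ with $K\setminus P$ at $C$.

If $|P|\le2$, first give $v$ a parent if it has none. Then undirect its incoming arrows and merge it with the rest of $K$, if any. This takes at most three steps. ∎

### 4.2 General MPDAGs

**Theorem 2 (Linear diameter).** There is an absolute constant $c_1$ such that

$$\tfrac12\lfloor n/3\rfloor\ \le\ \max_{G,H}d(G,H)\ \le\ c_1n,$$

where the maximum is over all MPDAGs on $V$. The lower bound already holds for a pair of DAGs.

The difficulty in the upper bound is that arrows inside a bucket can prevent a piece from being linked. Appendix B uses auxiliary vertices to link such pieces, and recycles processed vertices as further auxiliaries. The lower bound cannot come from counting changed edges or vertices, since one step can change a constant fraction of either. Appendix C instead restricts *which* vertices can change together.

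**Theorem 3 (Typical distance).** Let $G$ be any MPDAG on $\{1,\dots,n\}$. Let $D$ contain each arrow $i\to j$, $i<j$, independently with probability $1/2$. There is an absolute constant $c_0>0$ such that, with probability tending to one uniformly in $G$,

$$c_0n\le d(D,G)\le c_1n\qquad\text{and}\qquad n^2/5\le d_{\rm pseudo}(D,G)\le2n^2.$$

By conditioning, the same holds for two independent random DAGs.

### 4.3 The least and greatest elements

**Theorem 4 (Empty to complete graph).** We have $d(G_{\hat0},G_{\hat1})=O(\log n)$.

The path grows a star geometrically. It then passes in one step to a graph with a clique on all but $O(\log n)$ vertices. The two further families of covering relations needed for this are given in Appendix D.

## 5 Discussion

In the MPDAG poset, the ball of radius $12(n-1)$ around any DAG contains every DAG. In the DAG poset, the corresponding ball contains only $2^{O(n\log n)}$ of at least $2^{\binom n2}$ DAGs. Admitting uncertain orientations thus changes the meaning of a radius, even when only DAGs are of interest. Theorem 3 also shows that $d_{\rm pseudo}$ is best treated as a separate metric rather than as an approximation to $d$.

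These findings support the suggestion of TGH to weight the covering relations. If each is weighted by its change in pseudo-rank (arrows plus twice the undirected edges), then by (P1) the resulting metric lies between SHD and $d_{\rm pseudo}$.

Our results also bear on their problem of describing neighborhoods. By Proposition 3, $G_{\hat1}$ alone has at least $(3^n-3\cdot2^n+3)/2$ neighbors. We have not characterized all covering relations or optimized $c_0$ and $c_1$, and we do not know whether Theorem 4 is sharp.

## References

Ahn, S. W., De Melo Costa, J. L., Leite, A., Minato, R., Popineau, F., Rimmel, A. and Doan, B.-L. (2026). A diagnostic radius for knowledge-induced causal effect estimation. arXiv:2612.29594.

Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25, 505–541.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proc. UAI*.

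Dirac, G. A. (1961). On rigid circuit graphs. *Abh. Math. Sem. Univ. Hamburg* 25, 71–76.

Erdős, P., Frankl, P. and Füredi, Z. (1982). Families of finite sets in which no set is covered by the union of two others. *J. Combin. Theory Ser. A* 33, 158–166.

Gilbert, J. R., Rose, D. J. and Edenbrandt, A. (1984). A separator theorem for chordal graphs. *SIAM J. Algebraic Discrete Methods* 5, 306–313.

Kang, J., Mazumder, A., Lembo, G. C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.

Meek, C. (1995). Causal inference and causal explanation with background knowledge. *Proc. UAI*.

Perković, E. (2020). Identifying causal effects in maximally oriented partially directed acyclic graphs. *Proc. UAI*.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.* 26, 362–391.

Taeb, A., Guo, F. R. and Henckel, L. (2025). Model-oriented graph distances via partially ordered sets. arXiv:2511.10625.

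Wienöbst, M., Luttermann, M., Bannach, M. and Liśkiewicz, M. (2023). Efficient enumeration of Markov equivalent DAGs. *Proc. AAAI*.

## Appendix A. Proofs: structure and covering relations

### A.1 Nested graphs

**Lemma 2 (Operations on nested graphs).** Let $G$ be nested.

- **(a)** Induced subgraphs are nested, and maximal cliques are closed. Undirecting an arrow $a\to b$ preserves nestedness if there is no path $a\to x\to b$.
- **(b)** Adding a childless vertex preserves nestedness if its neighbors form a closed clique and its parents form a closed set.
- **(c)** Any order of a closed clique that respects the arrows begins an admissible order.
- **(d)** Let $S$ be a closed clique and $A$ a union of components of $G_{V\setminus S}$. Take an admissible order of $V\setminus A$, and one of $S\cup A$ that begins with $S$. The first order, followed by $A$ in the second order, is admissible.
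- **(e)** Distinct pieces of a closed clique $S$ lie in distinct components of $G_{V\setminus S}$. For each piece $C$, the set $S\cup C$ is closed.

*Proof.* Parts (a), (b) and (d) follow directly from the definitions.

For (c), a chordal graph is complete or has two nonadjacent simplicial vertices (Dirac, 1961). So unless the clique is $V$, some simplicial vertex lies outside it. Its descendants are also simplicial and outside the clique. Place a childless such vertex last and use induction.

For (e), take a shortest path outside $S$ between two pieces. It is induced, and each vertex of $S$ is adjacent to both ends. By chordality, each vertex of $S$ is adjacent to the whole path, so the pieces coincide. Finally, a parent of $c\in C$ is adjacent or equal to every vertex of $S$, and so lies in $S\cup C$. ∎

*Proof of Proposition 1.* For part 1, let $a\to b-c$ with $a$ outside the bucket of $b$. By (P2), $a$ and $c$ are adjacent. Since $c\to a$ would force $c\to b$, we have $a\to c$. Thus outside parents are common to the bucket. A cycle among buckets would then yield a directed cycle, so the buckets can be ordered.

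A bucket $B$ lies in a chain component of the corresponding CPDAG, and chain components are undirected and chordal (Andersson et al., 1997). Hence $G_B$ is chordal and has no v-structure. Let $p\to v$ in $B$. All other parents of $v$ in $B$, and all siblings of $v$, are therefore adjacent to $p$.

Let $A$ be the set of children of $v$ in $B$ that are not adjacent to $p$. Suppose $a\in A$ and $a-t$. By (P2), $t$ is adjacent to $v$. Take a DAG in $[G]$ with $a\to t$; it has $v\to t$. If $t$ were adjacent to $p$, this DAG would contain $p\to t\leftarrow a$, contrary to (P2). So $t$ is not adjacent to $p$, which excludes $v-t$. Hence $t\in A$. Since $B$ is linked and $v\notin A$, the set $A$ is empty. This gives $N[v]\subseteq N[p]$ within $B$, and transitivity follows from acyclicity.

For part 2, a nested graph has no v-structure, so its DAGs are given by admissible orders. These exist by Lemma 2(c). If $u-v$, then $u$, $v$ and their parents form a closed clique, which can be ordered with $u$ and $v$ either way. Apply Lemma 2(c) again. ∎

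### A.2 Proofs of Lemma 1 and Proposition 2

We use the following *product rule*. Suppose $V$ is split into ordered parts, all edges between parts are forward arrows, and siblings have the same parents in earlier parts. Orienting undirected edges can then create a cycle or a new v-structure only within a part. So $[G]$ is the product of the sets of DAGs represented by the parts.

For Lemma 1, apply the rule to $V_1,A,V_3$, using (P2) for $V_3$. This proves validity and the claim on $\preceq$. By (P1), every graph between $G\langle F\rangle$ and $G\langle F'\rangle$ has the same form, which proves the claim on $\lessdot$.

For Proposition 2, the buckets can be ordered with $x$ before $Z$. The product rule shows that adding or deleting $x\to Z$ does the same to each represented DAG. By (P1) and (P2), an intermediate graph containing one of these arrows contains all of them. ∎

### A.3 Proof of Proposition 3

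Let $H$ be the enlarged graph.

*Inclusion.* Take $D\in[G]$ and let $t$ be the last vertex of $S$ in $D$. A vertex of $C_1\cup C_2$ with a child in $S$ is a parent of $t$. The parents of $t$ form a clique, so we may assume that $S\to C_2$ in $D$. Any parent of a vertex of $C_2$ that lies outside $S$ is then adjacent to all of $S$, and so lies in $C_2$. Hence adding $C_1\to C_2$ creates no v-structure.

It creates no cycle either. A shortest directed path from $C_2$ to $C_1$ is induced, and meets $S$ by Lemma 2(e). It would thus have the form $c_2\to x\to c_1$ with $x\in S$, contrary to $S\to C_2$.

The skeleton of $H$ has an acyclic orientation without v-structures, so it is chordal. The neighborhood condition persists because both sets $S\cup C_i$ are closed. Thus $H$ is nested and $G\preceq H$.

*Covering.* For $\{i,j\}=\{1,2\}$, we claim:

> (†) Some DAG in $[G]$ has $C_i\to s\to C_j$. Moreover, any one undirected edge within $C_j$ can be oriented as desired.

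Order $S\cup C_i$ with $s$ and its children last. Order $S\cup C_j$ with $S$ first and the chosen edge as desired. Lemma 2(c)–(e) combines these orders and proves (†).

Now let $G\prec M\preceq H$. By (P1), $M$ has an edge between some $c_1\in C_1$ and $c_2\in C_2$. Let $c_2'\in C_2$ be a sibling of $c_2$. Choose a DAG with $c_1\to s\to c_2\leftarrow c_2'$. Its extension in $[M]$ has $c_1\to c_2\leftarrow c_2'$, so $c_1$ and $c_2'$ are adjacent by (P2). By symmetry and linkedness, $M$ has all edges between $C_1$ and $C_2$. They are undirected by (†), so $M=H$. ∎

### A.4 Proof of Proposition 4

Let $W$ be the vertex set of $F$. In each of $G$ and $H$, the set $Z$ is joined completely to a closed clique of a nested graph on $W$, in which $u$ has no children. This preserves chordality and the neighborhood condition. Transitivity holds because $z$ has no parent in $Z$.

*Inclusion.* Take $D\in[G]$. If $u\to z$ in $D$, extend $D_W$ by Proposition 3 and add $C\to Z$. If $z\to u$, acyclicity makes $u$ a sink of $D_W$ and $z$ a source of $D_Z$. Then list

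$$W\setminus\{u\},\quad z,\quad u,\quad Z\setminus\{z\},$$

with each set in a topological order of $D$. This order respects $D$ and is admissible for $H$.

*Covering.* Let $G\prec M\preceq H$. If $M$ has an arrow from $c\in C$ into $Z$, then (P2) gives $c\to Z$ and makes $c$ adjacent to $u$. So in every case $M$ has an edge between $u$ and $C$. Apply (†) in $F$, placing $Z$ after $W$. As in A.3, $M$ contains all of $u-C$.

Suppose some $c\in C$ is not adjacent to $z$ in $M$. A DAG in $[M]$ with $z\to u$ then has $u\to c$, by (P2). It has no extension in $[H]$, where $c\to z$. Hence $M$ contains $C\to z$, and therefore $C\to Z$. ∎

## Appendix B. Proof of the upper bound in Theorem 2

Throughout, $W$ is an initial block inducing a nested graph. Neighbors and children of its vertices are taken within $W$. We use three terms.

- A *hub* is a vertex of $W$ that is a sibling of all other vertices of $W$.
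- A *spare* is a vertex outside $W$ that has no siblings and has all its parents in $W$.
- A *crew with clique $Q$ and base $B$* consists of four childless vertices of $W$, each having the clique $Q$ as its closed neighborhood and $B$ as its parent set.

A childless simplicial vertex can be *detached*, becoming a spare with the same parents, at a cost of two steps per sibling. To do so, direct its undirected edges towards it, taking the siblings in topological order, and then delete these arrows. This is valid by Lemma 2(b), (P3) and Proposition 2. In reverse, a spare with closed parent set can be *attached* to any closed clique containing its parents.

### B.1 Using a crew

**Lemma 3 (Changing parents).** Suppose $W$ has a crew with clique $Q$ and base $B$. Let $P$ be a closed set without crew vertices such that $B\subseteq P\subseteq Q$. If a bucket $Z$ outside $W$ has outside parents $B$, these can be changed to $P$ in eleven steps, with no other net change.

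*Proof.* Call the crew $s,u,b,c$, and put $C=(P\setminus B)\cup\{b\}$. Let $z$ have no parent in $Z$.

| Steps | Operation |
|---|---|
| 1 | Split $\{s,u\}$ from $Q\setminus(P\cup\{s,u,b\})$ at $P\cup\{b\}$. |
| 2 | Split $\{u\}$ from $C$ at $B\cup\{s\}$. |
| 3–5 | Add $s\to Z$, add $u\to Z$, and undirect $u\to z$. |
| 6 | Add $u-C$ and $C\to Z$, by Proposition 4. |
| 7–10 | Direct $u\to z$, then delete $u\to Z$, $s\to Z$ and $b\to Z$. |
| 11 | Undo step 1. |

The graphs produced by the two splits are nested by Lemma 2(b). In step 1, the common neighbors of the separator lie in $N(b)$, so the stated sets are its pieces. They are linked, the second through $c$, and $b$ is their common sibling. In step 2, the common neighbors lie in $N(s)$, the piece $C$ is linked through $b$, and $s$ is the common sibling. ∎

To *complete* a piece $C$ means to turn it into a linked clique, leaving $W$ nested. The only net changes allowed are adding undirected edges and undirecting arrows within $C$.

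**Lemma 4 (Absorbing a piece).** Suppose $W$ has a hub $o$ and a crew with clique $Q$ and base $B$. Let $v\in W\setminus Q$, and suppose $T=N(v)\cap Q$ contains $B$ and is inclusion-maximal among the sets $N(w)\cap Q$, $w\in W\setminus Q$. Then $T$ is closed, and the piece $C$ of $T$ containing $v$ is disjoint from $Q$.

Suppose further that $C$ can be completed in $\ell$ steps using $k$ spares with parents $T\setminus\{o\}$. Then, using $k$ spares with parents $B$, the crew's clique can be enlarged to $Q\cup C$ in $\ell+22k+1$ steps.

*Proof.* A parent of $t\in T$ lies in the maximal clique $Q$ and is adjacent to $v$. So $T$ is closed. By maximality, $Q\setminus T$ is a piece of $T$, and it is linked through the crew. Give the spares the parents $T\setminus\{o\}$ by Lemma 3, complete $C$, and restore the spares. Then merge $C$ with $Q\setminus T$, using $o$ as the common sibling. ∎

**Lemma 5 (Completing a piece).** Let $S$ be a closed clique containing a hub $o$, and let $C$ be a piece of $S$. Let $K_0$ be a maximal clique of $G_C$ whose removal leaves components of size at most $m$, where $m\ge1$. Then $C$ can be completed in $O(|C|)$ steps using $4+4\lfloor\log_2m\rfloor$ spares with parents $S\setminus\{o\}$.

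*Proof.* First make $K_0$ linked. While it is not, choose an arrow $a\to b$ between two of its linked components with as few vertices as possible between $a$ and $b$ in the partial order. If $a\to x\to b$, then $x\in K_0$, because $S$ and $S\cup K_0$ are closed. One of $a\to x$ and $x\to b$ would then be a better choice. So $a\to b$ can be undirected. This takes fewer than $|K_0|$ steps in all.

Attach four spares as a crew on $S\cup K_0$, with base $S\setminus\{o\}$, in $O(|K_0|)$ steps. Put $K=K_0$. We maintain that $K$ is a linked maximal clique of $G_C$, and that the crew's clique consists of $S$, $K$ and the crew.

While $K\ne C$, choose $v\in C\setminus K$ with the most neighbors in $K$. Lemma 4 applies, since any vertex with a strictly larger set of neighbors in the crew's clique would belong to $C$. The resulting piece $C'$ lies in a component of $G_{C\setminus K_0}$, so $|C'|\le m$.

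If $|C'|>1$, complete it recursively. Every chordal graph has a maximal clique whose removal leaves components of at most half its size (Gilbert et al., 1984). Starting from such a clique requires $4\lfloor\log_2|C'|\rfloor$ spares, which are available. After absorption, $K\cup C'$ is again a maximal clique of $G_C$. It is linked because $v$ was not adjacent to all of $K$, so the merge added undirected edges between $K$ and $C'$.

Once $K=C$, split the crew from $C$ at $S$ and detach its vertices. This takes $O(1)$ steps.

To count steps, note that the starting cliques of all calls are disjoint, so they contribute $O(|C|)$. Each absorbed piece $C'$, at any depth of recursion, contributes a further $O(1+\log|C'|)$. Below the top call, sizes at least halve. Hence the absorbed pieces with size in $[2^j,2^{j+1})$ are disjoint, and their total contribution is

$$O\Big(|C|\sum_{j\ge0}(j+1)2^{-j}\Big)=O(|C|).\qquad∎$$

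### B.2 Dissolving a bucket

Isolating $\log n$ spares edge by edge could cost order $n\log n$. We avoid this by following a heavy path, in the sense of Sleator and Tarjan (1983), so that enough vertices have always been freed already.

**Lemma 6 (Dissolving a bucket).** A nested graph on a linked set $U$, together with 13 isolated vertices, is within $O(|U|)$ steps of the empty graph.

*Proof.* Fix an admissible order of $U$. Let $Q_v$ consist of $v$ and its earlier neighbors; it is a closed clique. Since $U$ is connected, every vertex $w$ but the first has a latest earlier neighbor $w'$. The edges $ww'$ form a tree rooted at the first vertex. Let $Y_v$ be the subtree rooted at $v$.

We have $Q_w\setminus\{w\}\subseteq Q_{w'}$. By induction, each edge of the skeleton joins a vertex to one of its tree ancestors, and all neighbors of $Y_v$ lie in $Y_v\cup Q_v$.

Descend from the root, always entering a largest subtree. Write this path from leaf to root as $v_1,\dots,v_r$. Put $Y_i=Y_{v_i}$, $Q_i=Q_{v_i}$ and $Y_0=\emptyset$.

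Make one isolated vertex $o$ a hub, by adding $o\to U$ and undirecting these arrows in the admissible order. Attach four more as a crew on $Q_1\cup\{o\}$ with empty base. This costs $O(|U|)$ and leaves eight spares. Let $K$ denote the part of the crew's clique that lies in $U$.

At the start of stage $i$, the following will hold:

- The vertices of $Y_{i-1}$ are isolated.
- On $U\setminus Y_{i-1}$, the skeleton is the original one and every arrow is an original arrow.
- We have $v_i\in K\subseteq Q_i$.

*Absorption.* Put $R=(Y_i\setminus Y_{i-1})\cup Q_i$. The set $Y_i\setminus Y_{i-1}$ is connected, and $v_i$ is adjacent to the rest of $Q_i$. So while $K\ne R$, some vertex of $R\setminus K$ has a neighbor in $K\cap Y_i$. Among these vertices, choose one with the most neighbors in $K$.

Any vertex outside the crew's clique with a neighbor in $K\cap Y_i$ lies in $R$. Hence Lemma 4 applies, and its piece $C$ lies in $R$.

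Choose a maximal clique $K_0$ of $G_C$ containing $C\cap Q_i$. Each component of $G_{C\setminus K_0}$ lies in one of the other subtrees below $v_i$. Its size is thus at most $m=\min(|Y_{i-1}|,|C|)$. There are $8+|Y_{i-1}|\ge4+4\lfloor\log_2m\rfloor$ spares, so Lemmas 4 and 5 absorb $C$ in $O(|C|)$ steps. In stage 1 there is nothing to absorb.

*Removal.* Once $K=R$, remove the vertices of $Y_i\setminus Y_{i-1}$ in reverse admissible order. The current vertex $y$ is childless, and $N[y]$ is the crew's clique. Let $P$ be its parent set and $b$ a crew vertex. Split $y$ from the rest of the clique at $P\cup\{b\}$; that rest is linked through the other crew vertices. Direct $b\to y$, delete this arrow, and remove the parents $P$ by reversing Lemma 3. This isolates $y$ in 14 steps.

Afterwards $K=Q_i\setminus\{v_i\}$, and the conditions for stage $i+1$ hold. Over all stages, each vertex enters $K$ once and is removed once. Finally, dissolve the hub and the crew in $O(1)$ steps. ∎

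### B.3 Conclusion

It suffices to prove $d(G,G_{\hat1})=O(n)$ for $n>17$. The last vertex in an admissible order of the last bucket can be detached and stripped of its parents in at most $2n$ steps. Repeating this on the remaining graph, isolate 17 vertices. Make four of them an undirected clique, which serves as a crew with empty base.

Process the buckets of the remaining graph in order, keeping the crew and all processed vertices as one undirected clique. The outside parents of the next bucket $U$ lie in this clique. Remove them by reversing Lemma 3. Then $U$ and the 13 other isolated vertices form an initial block, which Lemma 6 dissolves in $O(|U|)$ steps. Add each vertex of $U$ to the clique in three steps, as in Theorem 1. At the end, add the 13 isolated vertices in the same way. The total is $O(n)$. ∎

## Appendix C. Proofs of the lower bounds

Consider a path $D=G_0,G_1,\dots$ that starts at a DAG. A vertex is *touched at step $t$* if this is the first step that changes its parents or siblings. Let $U_t$ be the set of such vertices.

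**Lemma 7 (Vertices touched together).** If $|U_t|\ge3$, the following hold.

- **(a)** The arrows of $D_{U_t}$ are transitive.
- **(b)** If $y$ is still untouched after step $t$ and is a parent in $D$ of one vertex of $U_t$, then it is a parent of all of them.

*Proof.* Let $G\lessdot H$ be the two graphs of step $t$. By (P1), vertices of $U_t$ have no siblings in $G$.

*Every arrow of $G$ is an arrow of $H$.* Suppose $a\to b$ becomes undirected. The DAGs in $[H]$ containing $a\to b$ are represented by an MPDAG $M$ with $G\preceq M\prec H$. So $M=G$. The same applies to any other arrow that becomes undirected, so each such arrow occurs in exactly the same members of $[H]$ as $a\to b$.

However, two Markov equivalent DAGs are connected, through equivalent DAGs, by reversing one at a time the edges on which they differ (Chickering, 1995). Hence two members of $[H]$ differ only on the edge $ab$. So only that edge changes, and $|U_t|\le2$, a contradiction. This single-edge property within a class is also proved by Ahn et al. (2026).

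*If $v$ has no siblings in $G$, then every arrow $x\to v$ of $H$ is in $G$.* Otherwise Proposition 2 allows us to add $x\to v$ to $G$, and the result lies below $H$. It therefore equals $H$, and $|U_t|\le1$.

Each $v\in U_t$ thus has the same parents in $G$ and $H$, and must have a sibling in $H$. In particular, $G=G_{t-1}$.

Let $W$ be the bucket of one such $v$ in $H$. It is a union of buckets of $G$. By the product rule, $G_W$ is an MPDAG whose DAGs are the restrictions of those of $G$. Hence $G\preceq H\langle G_W\rangle\prec H$, and so $G=H\langle G_W\rangle$. It follows that $U_t\subseteq W$.

The arrows of $H_W$ are transitive, and vertices of $U_t$ have the same parents in $D$ and $H$. This proves (a). The vertex $y$ in (b) has no siblings in $H$, so it lies outside $W$. Proposition 1 now gives (b). ∎

### C.1 The lower bound in Theorem 2

Let $D$ have $i\to j$ exactly when $j-i$ is positive and odd. Consider the $\lfloor n/3\rfloor$ triples $\{3k-2,3k-1,3k\}$. A path to $G_{\hat0}$ must touch a vertex in each of them.

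Suppose $U_t$ meets three previously untouched triples, with $v\in U_t$ in the first and $v'\in U_t$ in the last. No vertex of the middle triple is a parent of $v$. By Lemma 7(b), any of them that has a child in $U_t$ must itself belong to $U_t$.

One of the last two vertices of the middle triple, say $y$, is a parent of $v'$. Thus $y\in U_t$, and then $y-1\in U_t$. But $y-1\to y\to v'$ while $y-1$ and $v'$ are not adjacent, contrary to Lemma 7(a). So each step meets at most two new triples. ∎

### C.2 Proof of Theorem 3

Fix $k\ge3$ such that $(7/8)^{\lfloor u/3\rfloor^2}\le2^{-7u}$ for all $u\ge k$. A *sweep* is a sequence of disjoint vertex sets, each of size at least $k$, whose union $L$ has size at least $n/2$. Each set must satisfy Lemma 7(a), and satisfy Lemma 7(b) for all $y$ in later sets. We show that $D$ is unlikely to have a sweep.

There are at most $4^n$ choices of $L$ and the set sizes. Given these and the preceding sets, a set of size $u$ is determined by numbers $g_1\le\dots\le g_u$. Here $g_j$ counts the vertices of later sets that are smaller than its $j$th vertex.

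Condition (b) prescribes the edge from each of these $g_j$ vertices to the $j$th vertex, for $j\ge2$, given the edges into the first vertex. So it has probability at most $2^{-(g_2+\dots+g_u)}$. The sum of this bound over all choices is at most

$$\Big(\sum_{g\ge0}(g+1)2^{-g}\Big)\,2^{u-2}=2^u.$$

A Latin square on three disjoint subsets of the set gives $\lfloor u/3\rfloor^2$ triples, no two of which share a pair. Each triple is independently nontransitive with probability $1/8$. So condition (a) has probability at most $2^{-7u}$.

For a fixed sequence, all these conditions concern disjoint sets of vertex pairs. Hence a sweep exists with probability at most $4^n\,2^{-6(n/2)}=2^{-n}$.

Vertex $i$ has the same parents in $D$ and $G$ with probability at most $2^{1-i}$. By Markov's inequality, with probability at least $1-8/n$, every path from $D$ to $G$ touches at least $3n/4$ vertices. If there is no sweep, Lemma 7 implies that at least $n/4$ of them are touched in steps with $|U_t|<k$. Thus $d(D,G)\ge n/(4k)$.

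The upper bound on $d$ is Theorem 2. Finally, the number of pairs adjacent in exactly one of $D$ and $G$ is binomial with parameters $\binom n2$ and $1/2$. It exceeds $n^2/5$ with probability tending to one, and it is a lower bound on $d_{\rm pseudo}$. ∎

## Appendix D. Proof of Theorem 4

We use two facts about a DAG without v-structures. An induced path whose first edge points forward is a directed path. If the DAG is connected, its unique source is an ancestor of every other vertex.

### D.1 Connecting many isolated vertices

A *2-tree* is built from a triangle by repeatedly joining a new vertex to both ends of an edge. It is chordal, has no clique of size four, and can be built in this way from any of its triangles.

**Proposition 5 (Covers by 2-trees).** Let the undirected graph $H$ consist of a 2-tree $F$ with trees attached at single vertices. Let $X$ be a possibly empty independent set of nonsimplicial vertices of $F$ that carry no attached trees. Let $G\preceq H$ consist of an undirected tree spanning $V\setminus X$ and the isolated vertices $X$.

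Suppose that, for each direction of each edge of $H$ at $X$, some DAG in $[G]$ forces that direction in all its extensions. Then $G\lessdot H$.

*Proof.* Let $G\prec M\preceq H$. Edges of $M$ at $X$ are undirected by hypothesis. So are all others, because the tree can be rooted at either end of the edge. Hence $M$ is undirected and chordal. Edges outside $F$ are bridges and already belong to $G$.

If $M$ had no triangle, it would be a forest whose new edges attach vertices of $X$ as leaves. Every DAG in $[G]$ could then be extended with these edges pointing into $X$, contrary to the hypothesis. So $M$ contains a triangle $\{x,y,t\}$. It suffices to show that every other triangle $\{y,t,z\}$ of $F$ is in $M$, since this propagates to all of $F$.

Let $A$ be the component containing $z$ after $y$ and $t$ are deleted from $H$. By Lemma 2(e), $x\notin A$, and $z$ is the only vertex of $A$ adjacent to both $y$ and $t$. The set $A$ contains a vertex outside $X$, namely $z$ or one of its neighbors. At least one of $y,t$ is also outside $X$. So $G$ has an edge from some $a\in A$ to $\{y,t\}$, say to $t$.

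Let $A'$ be the component of $M_A$ containing $a$. If $y$ has an $M$-neighbor in $A'$, chordality gives a vertex of $A'$ adjacent in $M$ to both $y$ and $t$. This vertex is $z$, as required.

Otherwise $t$ separates $A'$ from $x$ and $y$ in $M$. By Lemma 2(c) and (d), some DAG in $[M]$ has $a\to t\to x\to y$. In $H$ there is an induced path that starts with $x,y$ and continues within $A$ to $a$. Any extension directs this path from $x$ to $a$, which creates a cycle. This case is therefore impossible. ∎

A *spider* is a union of paths, called *legs*, that share only an end $s$. A *star* is a spider whose legs have length one.

**Lemma 8 (Growing a star).** Let $1\le k\le m/5$. An undirected star with $m$ leaves, together with $k$ isolated vertices, is within 20 steps of the star with $m+k$ leaves.

*Proof.* For a spider $T$ with legs of length at least two, form a 2-tree $T^+$ as follows. Along each leg, including $s$, join the vertices at distance two. Also join the neighbors $c_1,\dots,c_k$ of $s$ in a path.

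We use the following criterion. Suppose a spanning tree of a 2-tree contains two edges of every triangle, and contains every edge that lies in several triangles. Then the tree is below the 2-tree. Indeed, given a root, build the 2-tree from a triangle containing it. This gives an admissible order that starts at the root and in which every later vertex has an earlier tree neighbor. The order thus orients the tree away from the root. The conclusion persists when the same trees are attached to both graphs.

*Changing leg lengths.* Let $T$ have legs $s-c_i-a_i$, and let $T'$ be the star with center $s$ on the same vertices. Both satisfy the criterion in $T^+$. Proposition 5 with $X=\emptyset$ gives $T\lessdot T^+\gtrdot T'$, also with trees attached. So two steps lengthen $k$ legs by one vertex each, using up $k$ leaves at $s$. The reverse steps shorten them.

*Inserting isolated vertices.* Let $T$ have $k$ legs of the form $s=w_0,w_1,\dots,w_6$. Obtain $G$ by isolating $w_3$ and adding $w_2-w_4$ on each leg. The orders from the criterion show that both $T$ and $G$ are below $T^+$.

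If $G$ is rooted at $w_0$, every extension has $w_0\to\{w_1,w_2\}$. To avoid v-structures, it must then have

$$\{w_1,w_2\}\to w_3\to\{w_4,w_5\}.$$

Rooting at $w_6$ forces the opposite directions. Proposition 5 therefore gives $G\lessdot T^+\gtrdot T$, also with further leaves attached at $s$.

Starting from the star, form $k$ legs of length five in eight steps. Insert the isolated vertices in two steps. Return to a star in ten steps. ∎

### D.2 From a star to a large clique

**Proposition 6 (Covers of a star).** Partition $V$ into $\{s\},K,A$, with $|K|\ge3$ and $|A|\ge2$. Let $H$ be an undirected graph in which $s$ is adjacent to all other vertices, $K$ is a clique and $A$ is independent. Suppose that:

- **(i)** for distinct $x,y,z\in K$, some $a\in A$ is adjacent to $x$ and $z$ but not to $y$;
- **(ii)** for distinct $a,b\in A$, some $x\in K$ is adjacent to $b$ but not to $a$.

Then $H$ covers the star $G$ on $V$ with center $s$.

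*Proof.* The graph $H$ is chordal, and $G\preceq H$ by Lemma 2(c). Let $G\prec M\preceq H$. As in Proposition 5, $M$ is undirected and chordal.

*Deleting $s$ leaves $M$ connected.* Let $C$ be a component of $M_{V\setminus\{s\}}$ that contains an edge. For $z\notin C\cup\{s\}$ and an edge $x-y$ of $M_C$, Lemma 2 gives a DAG in $[M]$ with $z\to s\to x\to y$. If $z$ is adjacent to $y$ in $H$, it must therefore be adjacent to $x$. So every vertex outside $C$ is adjacent in $H$ to all of $C$ or to none of it.

Since $A$ is independent, $C$ meets $K$. By (i), it also contains some $a\in A$. It then contains every vertex of $K\setminus N_H(a)$, and hence all of $A$ by (ii). By (i), each vertex of $K$ has a nonneighbor in $A$, so $C$ contains all of $K$.

*$K$ is a clique in $M$.* Otherwise take a shortest path avoiding $s$ between two nonadjacent vertices of $K$. Since $A$ is independent, it contains an induced path $x-y-z$ with $x,z\in K$. Some vertex $r\ne y$ is adjacent in $H$ to $x$ and $z$ but not to $y$: use (i) if $y\in K$, and (ii) if $y\in A$. Take a DAG in $[M]$ with source $r$. Its extension has $r\to\{x,z\}$, and hence $x\to y\leftarrow z$. This is a v-structure in $M$, a contradiction.

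*$M$ has all edges of $H$ between $A$ and $K$.* Suppose $a-x$ is missing, and take $y\in K\setminus N_H(a)$. Some admissible order of $M$ begins with $a$, $N_M(a)$, $y$, $x$. The resulting DAG has $a\to s\to x$ and $y\to x$. Every extension then has the v-structure $a\to x\leftarrow y$, a contradiction. ∎

### D.3 Conclusion

We may assume that $n$ is large. Build a star with five leaves in ten single-edge steps. Applying Lemma 8 $O(\log n)$ times gives a star on $V$.

Condition (i) asks for a cover-free family (Erdős et al., 1982), and the usual random construction suffices. Take $|A|=m=\lceil30\ln n\rceil$, and include each edge between $A$ and $K$ independently with probability $1/2$. The probability that (i) or (ii) fails is at most

$$n^3(7/8)^m+m^2(3/4)^{n-m-1}<1.$$

So one further step reaches a graph $H$ as in Proposition 6.

By (ii), the neighborhoods of the vertices of $A$ are pairwise incomparable. Each $a\in A$ can therefore be merged in turn with the large clique at $N_H(a)$, by Proposition 3. These $m$ steps lead to $G_{\hat1}$. ∎
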